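# Size-Constrained k-Submodular Maximization for Many Budgets: A Direct-Sum Lower Bound and Preprocessing Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations are needed to maximize a monotone $k$-submodular function on $n$ items when several budgets must be served, or when the budgets are not yet known. Under a total size constraint, one near-linear run of the threshold greedy algorithm of Nie et al. [2023] serves every budget. We show that individual size constraints behave very differently. Fix a ratio $\alpha>0$, and let $n\ge k$ with $k$ sufficiently large. For every $s$, some list of at most $s$ budget vectors forces any randomized $\alpha$-approximation algorithm to make $\Omega(nk\min\{s,2^{ck}\})$ evaluations, where $c=c(\alpha)>0$. Rerunning threshold greedy for each vector is therefore optimal, up to a logarithmic factor, until the list is exponentially long. Conversely, $\varepsilon^{-O(k)}n\log^2 n$ evaluations give ratio $1/3-\varepsilon$ for all budget vectors at once.

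We also determine the cost of preprocessing for 0/1 budgets when $n=k^C$ for a constant $C\ge6$ and $k^{-1/3}\log k\le\alpha\le1/4$. It is $2^{\tilde\Theta(\alpha^3k)}$ if at most $k^5$ evaluations may follow the disclosure of the budgets. It is $2^{\tilde\Theta(\alpha^2k)}$ for deterministic algorithms that make none afterwards.

## 1 INTRODUCTION

Many selection problems ask for a set of items together with one of $k$ types for each item. When the utility has diminishing returns, they can be modeled by monotone $k$-submodular functions. A *total size* (TS) constraint limits the number of selected items, and *individual size* (IS) constraints give each type its own budget. Nie et al. [2023] obtained the ratios $1/2-\varepsilon$ for TS and $1/3-\varepsilon$ for IS with $\mathcal O(nk\varepsilon^{-1}\log(B/\varepsilon))$ evaluations, where $B$ is the total budget.

The *number* of evaluations thus hardly depends on the budgets. We ask whether the *evaluations themselves* can be made independent of the budgets, or at least be shared between different budgets. Two applications motivate the question.

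**Comparing campaigns:** An advertiser with $k$ topics wants to compare $s$ ways of dividing its seed users among the topics. Every evaluation requires simulating a diffusion, and the network is the same in all $s$ problems. Must the advertiser pay for $s$ separate optimizations?

**Surveying before purchase:** An operator surveys a building before learning how many sensors of each type will be delivered. How large must the survey be if the placement is to be chosen with few further measurements?

For TS constraints, a single run of threshold greedy answers both questions (Remark 2). For IS constraints, we prove that in the worst case essentially no work can be shared until exponentially many evaluations have been made.

### 1.1 OUR CONTRIBUTIONS

Our lower bounds assume $n\ge k$, with $k$ large in terms of the ratio $\alpha$. They allow unlimited computation and queries to infeasible solutions. Table 1 summarizes the results.

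First, we prove a direct-sum theorem. For constant $\alpha$ and $s\le2^{ck}$, serving $s$ IS budget vectors can require $\Omega(snk)$ evaluations, even with randomization (Theorem 3). Already for $s=1$, this shows that only the logarithmic factor in the IS bound of Nie et al. can be removed when $\varepsilon$ is fixed.

Second, we show that this linear growth ends at $s=2^{\Theta(k)}$. For fixed $\varepsilon$, a branching threshold greedy algorithm serves all budget vectors at ratio $1/3-\varepsilon$ with $2^{\mathcal O(k)}n\log^2n$ evaluations (Theorem 9).

Third, we show that a randomized $\alpha$-approximation needs either $\Omega(\alpha)2^{\Omega(\alpha^3k)}$ evaluations before it sees the budgets or $\Omega(\alpha^4nk/\log(2/\alpha))$ afterwards. A deterministic algorithm that makes none afterwards needs $2^{\Omega(\alpha^2k)}$ before (Theorem 8). Both exponents are optimal up to polylogarithmic factors in the parameter range given in the abstract (Corollary 12).

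### 1.2 RELATED WORKS

**Size constraints:** Ohsaka and Yoshida [2015] proved the greedy ratios $1/2$ and $1/3$. Nie et al. [2023] accelerated their algorithms using the decreasing thresholds of Badanidiyuru and Vondrák [2014]. Ene and Nguyen [2022] achieve ratio at least $1/4$ for IS constraints with $\mathcal O(nk)$ evaluations. The hardness results of Iwata et al. [2016] and Chen [2026] concern ratios above $1/2$, whereas ours apply to every constant ratio.

**Query lower bounds:** For $k=1$ and one budget $B$, constant ratios require $\Omega(n/B)$ queries [Kuhnle, 2021, Li et al., 2022]. Li et al. also prove an $\Omega(n/\log n)$ bound for beating a random solution when $B=\Theta(n)$. The closest result to ours is the $\tilde\Omega(n)$ bound of Peng and Rubinstein [2025], which holds even for additive functions. These results concern a single constraint. Our instances also contain an additive search problem, which we analyze without logarithmic loss. Related lower bounds for adaptive linear measurements under Gaussian noise appear in Arias-Castro et al. [2013] and Price and Woodruff [2013]. We use bounded noise so that weights stay nonnegative.

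**Learning the function:** Goemans et al. [2009] and Svitkina and Fleischer [2011] prove lower bounds by hiding a set of small value. Theorem 8(b) adapts their argument. Balcan and Harvey [2011] give small value to many nearly disjoint sets at once, and our truncated minimum over small subfamilies comes from their construction. Their hidden sets are arbitrary, whereas a 0/1 budget vector can only select whole types. Our construction places an independent search problem behind each of exponentially many sets of types.

## 2 PROBLEM STATEMENT

Let $V$ be a set of $n\ge2$ items. An *assignment* is a set $S\subseteq V\times[k]$ in which no item occurs twice. For any set $S$ of pairs, $U_i(S)$ denotes its items of type $i$, and $U(S)=\bigcup_iU_i(S)$. We write $f(A\mid S)=f(A\cup S)-f(S)$.

A function on assignments is *monotone $k$-submodular* if
$$f((e,i)\mid S)\ge f((e,i)\mid S')\ge0\qquad\text{whenever }S\subseteq S'\text{ and }e\notin U(S').$$
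We assume $f(\emptyset)=0$. Every monotone submodular function on $V\times[k]$ restricts to such a function. The following standard facts follow by telescoping.

**Lemma 1.** *If $S\cup A$ is an assignment and $A_1,\dots,A_t$ partition $A$, then $f(A\mid S)\le\sum_jf(A_j\mid S)$. If $S$ is built one pair at a time and each marginal gain is recorded, then the value of any $X\subseteq S$ is at least the sum of its recorded gains.*

A *budget vector* is $\mathbf B\in\{0,\dots,n\}^k$. An assignment is feasible if $|U_i(S)|\le B_i$ for all $i$, and $\mathrm{OPT}(\mathbf B)$ is the largest feasible value. An $\alpha$-approximation returns a feasible $X$ with $\mathbb Ef(X)\ge\alpha\,\mathrm{OPT}(\mathbf B)$. The oracle returns exact real values, query counts are worst-case, and algorithms are assumed measurable.

**Problem 1 (many budgets).** Given an oracle for $f$ and $s$ budget vectors, return an $\alpha$-approximation for each.

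**Problem 2 (late budgets).** Make at most $Q_1$ queries, receive $\mathbf B$, make at most $Q_2$ further queries, and return an $\alpha$-approximation.

**Remark 2.** The TS versions are easy. Run Algorithm 1 of Nie et al. [2023] with budget $n$ and a fixed scanning order. The pairs it would select with budget $B$ form a prefix of this run. Hence, for every $B$, the first $B$ selected pairs are a $(1/2-\varepsilon)$-approximation.

**Table 1:** Evaluations for $s$ budgets, with $\alpha$ and $\varepsilon$ fixed. The lower bound assumes $n\ge k\ge k_0(\alpha)$.

| Reference | Constraint | Ratio | Evaluations |
|---|---|---|---|
| Nie et al. [2023], one run | TS | $1/2-\varepsilon$ | $\mathcal O(nk\log n)$ |
| Nie et al. [2023], $s$ runs | IS | $1/3-\varepsilon$ | $\mathcal O(snk\log n)$ |
| Ene and Nguyen [2022], $s$ runs | IS | $1/4$ | $\mathcal O(snk)$ |
| Theorem 3 | IS | any $\alpha>0$ | $\Omega(nk\min\{s,2^{ck}\})$ |
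| Theorem 9 | IS | $1/3-\varepsilon$ | $2^{\mathcal O(k)}n\log^2n$ |

We use the Chernoff bound in the following form. If $W$ is a sum of independent $[0,1]$-valued variables and $R\ge6\,\mathbb EW$, then
$$\Pr[W\ge R]\le2^{-R}.\tag{1}$$

## 3 LOWER BOUND - MANY BUDGETS

In this section we prove the direct-sum theorem for Problem 1.

**Theorem 3.** *For every $\alpha\in(0,1]$ there are $c>0$ and $k_0$ with the following property. For all $n\ge k\ge k_0$ and $s\ge1$, there is a list of at most $s$ vectors in $\{0,1\}^k$ on which every randomized $\alpha$-approximation algorithm makes at least $c\,nk\min\{s,2^{ck}\}$ queries.*

Each vector allows a set $T_a$ of types, and a good solution for it must find pairs that are marked specifically for $T_a$. A query reveals information about these marks only if it is concentrated on $T_a$, and no query is informative for many sets at once. We first analyze the search for marks and then build the function.

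### 3.1 FINDING MARKS BY LINEAR MEASUREMENTS

Let $J$ consist of $M$ *cells* of $n$ coordinates each. Independently, each cell has no mark with probability $1/2$, and otherwise has one uniformly random marked coordinate. Let $P$ be the set of marks. For $h>0$ and an integer $p\ge1$, put
$$y=\xi+h\mathbf 1_P,$$
where the $\xi_j$ are independent, with density $\nu(x)$ proportional to $(1-x^2)^{4p}$ on $[-1,1]$. A *measurement* reveals the inner product of $y$ with a vector chosen from a fixed finite set.

**Lemma 4.** *If a deterministic adaptive procedure makes at most $t=Mn2^{-p}$ measurements and returns $X\subseteq J$ with $|X|\le M$, then*
$$\mathbb E|X\cap P|\le M\left(2/n+104h^2p2^{-p}\right).$$

*Proof.* Extend the procedure to all $y\in\mathbb R^J$, subject to the same limits. Let $\Pi(y)$ be the orthogonal projection onto the span of the vectors it uses on input $y$. Define
$$Y(x)=\frac1{(1-x)^2}+\frac1{(1+x)^2},\qquad \delta_j=ph^2\sum_{l\in J}\Pi_{lj}^2\,Y(\xi_l).$$

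**Absorbing a mark into the noise:** Fix $j\in J$ and the set $P'$ of marks outside its cell. Let $\varphi$ be the density of $y$ given $P=P'$. With $u_j$ the $j$th unit vector, put
$$z(y)=h\Pi(y)u_j,\qquad\varphi_\pm(y)=\varphi(y\pm z(y)).$$

Partition $\mathbb R^J$ into finitely many regions according to the sequence of measurement vectors used. Adding a vector orthogonal to that sequence changes no answer. Therefore the maps $y\mapsto y\pm(hu_j-z(y))$ translate each region onto itself, and they preserve both Lebesgue measure and the output.

Changing variables by these maps shows that $\varphi_+$ and $\varphi_-$ are probability densities. It also shows that the output has the same law under $\varphi_-$ as under $\varphi(\cdot-hu_j)$, which is the density of $y$ given $P=P'\cup\{j\}$.

For $|x|<1$ and $|\zeta|\le1-|x|$,
$$\left(\frac{\nu(x+\zeta)\nu(x-\zeta)}{\nu(x)^2}\right)^{1/4}=\left(1-\frac{\zeta^2}{(1-x)^2}\right)^p\left(1-\frac{\zeta^2}{(1+x)^2}\right)^p.$$
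Multiplying over the coordinates gives $(\varphi_+\varphi_-)^{1/4}\ge\varphi^{1/2}(1-\delta_j)$ wherever $\varphi>0$. This also holds if some $|z_l|>1-|\xi_l|$, since then $\delta_j>1$. By the arithmetic-geometric mean inequality,
$$\int\sqrt{\varphi\varphi_+}+\int\sqrt{\varphi\varphi_-}\ \ge\ 2-2\,\mathbb E[\delta_j\mid P=P'].$$
The first integral is at most $1$, so $\int(\sqrt\varphi-\sqrt{\varphi_-})^2\le4\,\mathbb E[\delta_j\mid P=P']$. Since $\varphi_-\le2\varphi+2(\sqrt\varphi-\sqrt{\varphi_-})^2$, we obtain
$$\Pr[j\in X\mid P=P'\cup\{j\}]\le2\Pr[j\in X\mid P=P']+8\,\mathbb E[\delta_j\mid P=P'].$$
Now $\Pr[P=P'\cup\{j\}]=\Pr[P=P']/n$. Summing over $P'$ and $j$ yields
$$\mathbb E|X\cap P|\le\frac1n\Big(2M+8\,\mathbb E\sum_j\delta_j\Big).\tag{2}$$

**Summing the costs:** We have $\sum_j\Pi_{lj}^2=\Pi_{ll}\in[0,1]$ and $\sum_l\Pi_{ll}\le t$. By Hölder's inequality,
$$\sum_j\delta_j=ph^2\sum_l\Pi_{ll}Y(\xi_l)\le ph^2\,t^{1-1/(2p)}\Big(\sum_lY(\xi_l)^{2p}\Big)^{1/(2p)}.$$
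The normalizing factor of $\nu$ is at most $(4p+1)/2$, because $1-x^2\ge1-|x|$. Also $Y(x)\le4(1-x^2)^{-2}$. Thus $\mathbb EY(\xi_l)^{2p}\le16^p(4p+1)\le9^{2p}$. Jensen's inequality gives
$$\mathbb E\sum_j\delta_j\le9ph^2\,t\,(Mn/t)^{1/(2p)}\le13ph^2t.$$
Substituting into (2) proves the lemma. □

### 3.2 THE HARD FUNCTIONS

Throughout Sections 3 and 4, let $L=\lceil100/\alpha\rceil$ and $h=2L$. Let $p$ be the least positive integer with $2^p\ge416L^3p$, so that $2^p=\mathcal O(L^3\log L)$.

Suppose $T_1,\dots,T_s\subseteq[k]$ satisfy
$$|T_a|=m,\qquad|T_a\cap T_{a'}|\le m/L^5\quad(a\ne a').\tag{3}$$
Create a cell $(a,i)$ for each $a\in[s]$ and $i\in T_a$, with coordinates indexed by $V$. Draw $y$ as above and set $w_{a,i}(e)=(1+y_{(a,i),e})/(4L)$. Each weight is a number in $[0,1/(2L)]$, plus $1/2$ if the coordinate is marked. For any $S\subseteq V\times[k]$, define
$$\ell_i(S)=\min\{L,|U_i(S)|\},\qquad\psi_{a,i}(S)=1-\Big(1-\frac{\ell_i(S)}L\Big)\Big(1-\sum_{e\in U_i(S)}w_{a,i}(e)\Big)_+.$$

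A product of nonnegative, nonincreasing, supermodular functions has the same three properties. Hence $\psi_{a,i}$ is monotone and submodular. It satisfies $\ell_i/L\le\psi_{a,i}\le1$. The positive part can be dropped: if $\ell_i<L$ the weights sum to at most $1$, and otherwise the first factor vanishes. So $\psi_{a,i}(S)$ is affine in $y$, with coefficients determined by $S$.

For $I\subseteq[s]$, let $\deg(i)$ count the indices $a\in I$ with $i\in T_a$. Define
$$g_i(S,I)=\begin{cases}\ell_i(S)&\deg(i)=0,\\ L-1+\psi_{a,i}(S)&\deg(i)=1,\text{ where }a\in I,\ i\in T_a,\\ L&\deg(i)\ge2,\end{cases}$$
$$H(S,I)=\sum_{i=1}^kg_i(S,I)-|I|\Big((L-1)m-\frac{6m}L\Big),\qquad f(S)=\min\Big\{m,\ \min_{|I|\le L}H(S,I)\Big\}.$$
Each value $H(S,I)$ can be computed from one measurement of $y$.

**Lemma 5.** *The function $f$ is monotone and submodular on $V\times[k]$, and $f(\emptyset)=0$.*

*Proof.* We first check that $g_i$ is jointly submodular in $(S,I)$. It is monotone and submodular in $S$ for fixed $I$. The gain from adding an index $a$ with $i\in T_a$ is
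$$L-1+\psi_{a,i}-\ell_i,\qquad1-\psi_{a',i},\qquad\text{or}\qquad0\tag{4}$$
when $\deg(i)$ is zero, one (through $a'$), or larger, respectively.

Each expression is nonincreasing in $S$. For the first, a new pair either changes neither term, or raises $\ell_i$ by $1$ and $\psi_{a,i}$ by at most $1$. The expressions are also nonincreasing from left to right, because the first minus the second is at least $(L-2)(1-\ell_i/L)\ge0$. Thus $g_i$, and hence $H$, is jointly submodular.

Next, distribute the term $|I|(L-1)m=(L-1)\sum_i\deg(i)$ among the types. A type of degree $D\ge2$ then contributes $L-(L-1)D\ge-L\binom D2$. For $|I|\le2L$, condition (3) bounds these losses by $L\binom{|I|}2m/L^5\le3|I|m/L$. Therefore
$$H(S,I)\ge\frac{3|I|m}L+\sum_{\deg(i)=0}\ell_i(S)+\sum_{\deg(i)=1}\psi_{a,i}(S)\qquad(|I|\le2L),\tag{5}$$
where $a$ is the index covering $i$. Together with $H(\emptyset,\emptyset)=0$, this gives $f(\emptyset)=0$. Monotonicity of $f$ is immediate.

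Finally, consider sets $S,S'$. If either has value $m$, the submodular inequality follows from monotonicity. Otherwise, let $I,I'$ attain their minima. Then
$$f(S)+f(S')\ge H(S\cup S',I\cup I')+H(S\cap S',I\cap I').$$
The last term is at least $f(S\cap S')$. The preceding term is at least $f(S\cup S')$: by definition if $|I\cup I'|\le L$, and because (5) makes it at least $m$ otherwise. □

**Lemma 6.** *Let $n\ge\max\{m,L\}$. Then $\mathbb E\,\mathrm{OPT}(\mathbf 1_{T_a})\ge m/9$ for every $a$. If a deterministic procedure makes at most $smn2^{-p}$ measurements and returns $X_a$ feasible for $\mathbf 1_{T_a}$ for every $a$, then $\frac1s\sum_a\mathbb Ef(X_a)\le9m/L$.*

*Proof.* Let $P_a$ contain the pairs $(e,i)$ for which $e$ is marked in cell $(a,i)$. Let $O_a$ contain those pairs of $P_a$ whose item occurs only once in $P_a$. This set is feasible, and $\mathbb E|O_a|\ge\frac m2(1-\frac m{2n})\ge m/4$.

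If $|I|\le L$, at most $m/L^4$ types of $T_a$ are covered by indices in $I\setminus\{a\}$. Every other type occurring in $O_a$ contributes at least $1/2$ to (5). Hence $f(O_a)\ge(|O_a|-m/L^4)/2$, which proves the first claim.

For the second, $\psi_{a,i}$ is at most $\ell_i/L$ plus the sum of the weights. Thus
$$f(X_a)\le H(X_a,\{a\})\le\frac{6m}L+\frac{3|X_a|}{2L}+\frac{|X_a\cap P_a|}2.\tag{6}$$
We have $|X_a|\le m$, and Lemma 4 with $M=sm$ gives $\sum_a\mathbb E|X_a\cap P_a|\le3sm/L$. The claim follows. □

### 3.3 PROOF OF THEOREM 3

**The budgets:** Let $k_0=6L^5$ and $m=\lfloor k/k_0\rfloor$. Form $m$ disjoint groups of $k_0$ types, and let each $T_a$ contain an independent uniform type from each group. By (1), two such sets violate (3) with probability at most $2^{-m/L^5}$. A family satisfying (3) therefore exists for every $s\le2^{m/(2L^5)}$. Reduce $s$ to the integer part of this bound if necessary, fix the family, and use the budgets $\mathbf 1_{T_a}$.

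**Simulating a query:** We show that $L^{3L}$ measurements determine $f(S)$. If $\sum_i\ell_i(S)\ge2L^2m$, then $f(S)=m$ by (5), since types covered by $L$ indices contribute at most $L^2m$ to the sum.

Otherwise, call $a$ *heavy* if $\sum_{i\in T_a}\ell_i(S)\ge5m/L$. This property does not depend on $y$. There are fewer than $L^3$ heavy indices, since $L^3$ of them would give, by inclusion-exclusion,
$$\sum_i\ell_i(S)\ge5L^2m-\binom{L^3}2\frac m{L^4}>2L^2m.$$
If $|I|\le L$ and $a\in I$ is not heavy, then (3) and (4) give
$$H(S,I)-H(S,I\setminus\{a\})\ge\frac{6m}L-\frac{5m}L-(L-1)\frac m{L^4}\ge0.$$
So the minimum defining $f(S)$ can be restricted to sets of heavy indices. There are at most $L^{3L}$ such sets.

**The bound:** Suppose an algorithm makes at most $smn2^{-p}L^{-3L}$ queries. For each value of its random seed, the simulation is a procedure covered by Lemma 6. Averaging its guarantee over $y$ and $a$ gives $\alpha m/9\le9m/L$, contradicting $L\ge100/\alpha$. Since $m\ge k/(2k_0)$, the theorem follows. □

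**Remark 7.** Zero budgets are not essential. Let $b=2k_0L$ and $n\ge bk$. Sum $b$ independent copies of $f$ on disjoint sets of $\lfloor n/b\rfloor$ items, and use budget $b$ on $T_a$ and budget $1$ elsewhere. The expected optimum is at least $bm/9$. When (6) is summed over the copies, types outside $T_a$ add at most $k\le bm/L$. Lemma 4 with $M=bsm$ then bounds the average output value by $10bm/L<\alpha bm/9$. A query costs at most $bL^{3L}$ measurements, so Theorem 3 holds for budgets in $\{1,b\}$ with a smaller $c$.

## 4 LOWER BOUND - LATE BUDGETS

For Problem 2 we use the same construction with a single, secret set of types. This gives a much better dependence on $\alpha$.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following holds for $\alpha\in(0,1]$ and $n\ge k\ge101/\alpha$, even with budgets restricted to $\{0,1\}^k$.*

*(a) Every randomized $\alpha$-approximation algorithm has $Q_1\ge c\alpha2^{c\alpha^3k}$ or $Q_2\ge c\alpha^4nk/\log(2/\alpha)$.*

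*(b) Every deterministic $\alpha$-approximation algorithm with $Q_2=0$ has $Q_1\ge2^{c\alpha^2k}$.*

*Proof.* Let $m=\lfloor k/L\rfloor\ge k/(2L)$. Form $m$ disjoint groups of $L$ types, and let $T$ contain an independent uniform type from each. The budget vector is $\mathbf 1_T$.

**Part (a):** Use Section 3.2 with $s=1$ and $T_1=T$. Writing $f_0(S)=\min\{m,\sum_i\ell_i(S)\}$, we have
$$f(S)=\min\Big\{f_0(S),\ \frac{6m}L+\sum_{i\notin T}\ell_i(S)+\sum_{i\in T}\psi_{1,i}(S)\Big\}.$$
Suppose $Q_1\le2^{6m/L^2}/L$ and $Q_2\le mn2^{-p}$. Fix the random seed and run the first phase on $f_0$. The resulting queries are independent of $T$ and $y$.

For each such query $S$, choose $0\le\ell_i'\le\ell_i(S)$ with $\sum_i\ell_i'=f_0(S)$. If $\sum_{i\in T}\ell_i'\le6m/L$, then $f(S)=f_0(S)$. The variable $\sum_{i\in T}\ell_i'/L$ has mean at most $m/L^2$, so by (1) this condition fails with probability at most $2^{-6m/L^2}$. Thus the first phases on $f$ and $f_0$ agree except with probability $1/L$.

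Now answer the first phase by $f_0$ and the second by $f$, returning $\emptyset$ if this run would exceed $Q_2$ queries or give an infeasible output. For fixed $T$ this uses at most $Q_2$ measurements, so its expected value is at most $9m/L$ by Lemma 6. Since $f\le m$, the actual algorithm has expected value at most $10m/L<\alpha m/9$. This contradicts its guarantee.

**Part (b):** Run the first phase on $f_0(S)=\min\{m,|S|\}$, and let $X_T$ be the subsequent output for $\mathbf 1_T$. Define the monotone submodular function
$$f_T(S)=\min\big\{m,\ |S\setminus X_T|+\min\{|S\cap X_T|,6m/L\}\big\}.$$
For each query $S$, fix $S'\subseteq S$ of size $f_0(S)$. The size of $S'\cap X_T$ is at most the number of types of $T$ occurring in $S'$. This number has mean at most $m/L$, so it reaches $6m/L$ with probability at most $2^{-6m/L}$. When it does not, $f_0(S)\ge f_T(S)\ge f_T(S')=f_0(S)$.

If $Q_1<2^{6m/L}$, some $T$ therefore makes all answers agree. On $f_T$ the algorithm returns $X_T$, of value at most $6m/L<\alpha m$. Since $n>m$, there is a feasible assignment of $m$ pairs disjoint from $X_T$. It has value $m$, a contradiction. □

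## 5 THRESHOLD GREEDY - ALL BUDGETS

There are $(n+1)^k$ budget vectors, and rounding to powers of two still leaves about $(\log n)^k$. Algorithm 1 instead guesses the *value* at which each type stops. The same device is used for multiple knapsack by Chekuri and Khanna [2005].

Let $d_i=\max_ef(\{(e,i)\})$ and $\eta=\varepsilon/3$. We run the algorithm for every $G\in\bigcup_i[d_i,2nd_i)$ that is an integer power of two.

> **Algorithm 1** Branching Threshold Greedy
>
> **Input:** an oracle for $f$, a guess $G$, and $\eta$.
>
> 1. Set $S\leftarrow\emptyset$, $\Delta\leftarrow\eta G/k$, and $v_i\leftarrow0$ for all $i$. Open the types with $d_i\le G$.
> 2. Make one pass over all pairs for each $\tau=G,(1-\eta)G,\dots$, ending with the first $\tau\le\eta G/n$. On meeting $(e,i)$ with $e\notin U(S)$, $i$ open, and $g=f((e,i)\mid S)\ge\tau$:
>    - If $\lfloor(v_i+g)/\Delta\rfloor=\lfloor v_i/\Delta\rfloor$, *accept*: add $(e,i)$ to $S$, record $g$, and increase $v_i$ by $g$.
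>    - Otherwise *fork*: accept in one branch, and close type $i$ in the other.
> 3. Abandon a branch as soon as $f(S)>2G$. Store the ordered assignment of every completed branch.

Given $\mathbf B$, truncate each stored assignment to its first $B_i$ pairs of each type $i$. Return the truncation with the largest sum of recorded gains, or $\emptyset$ if nothing is stored.

**Theorem 9.** *For $\varepsilon\in(0,1/3)$, this deterministic algorithm makes $\varepsilon^{-\mathcal O(k)}n\log^2n$ queries. It then returns a $(1/3-\varepsilon)$-approximation for any budget vector without further queries.*

*Proof.* **Number of queries:** A branch closes at most $k$ types. It accepts at no more than $2k/\eta+1$ forks, since each such acceptance raises $\sum_i\lfloor v_i/\Delta\rfloor$. A branch is determined by which of its forks close a type, so there are at most
$$\sum_{j\le k}\binom{\lfloor2k/\eta\rfloor+k+1}j\le(8/\eta)^k$$
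branches. Each uses $\mathcal O(nk\eta^{-1}\log(n/\eta))$ queries, and there are $\mathcal O(k\log n)$ guesses.

**Approximation guarantee:** Let $O$ be optimal, with value $\mathrm{OPT}>0$. For $d=\max\{d_i:B_i\ge1\}$ we have $d\le\mathrm{OPT}\le nd$. Hence some guess satisfies $\mathrm{OPT}\le G<2\,\mathrm{OPT}$, and for this guess all types of $O$ start open.

Follow the branch that closes $i$ at a fork exactly when $i$ already has at least $B_i$ pairs. Pairs of type $i$ beyond the first $B_i$ are accepted without a fork, so their gains total less than $\Delta$. At all times, the recorded gains of the truncation therefore total at least $f(S)-\eta G$. By Lemma 1, $f(S)\le\mathrm{OPT}+\eta G\le2G$, so this branch is completed.

Let $S$ be its final assignment. For $e\in U(S)$, let $S_e$ be the assignment just before $e$ was added and let $g_e$ be the recorded gain. For other items, put $S_e=S$ and $g_e=0$. Let $\pi_i$ be the threshold at which a fork closed $i$, or $0$ if none did. Then $\sum_eg_e=f(S)$ and $\sum_iB_i\pi_i\le f(S)$.

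During the pass at $\tau$, every pair with an unused item and an open type has gain at most $\tau/(1-\eta)$. After the last pass, such a pair has gain at most $\eta G/n$. For $(e,i)\in O$, apply this just before $e$ is used or $i$ is closed, whichever comes first, or at the end if neither happens. We get
$$f((e,i)\mid S_e)\le\frac{g_e+\pi_i}{1-\eta}+\frac{\eta G}n.$$

We now use the exchange argument of Ohsaka and Yoshida [2015]. Insert the pairs of $S$ into $O$ in order, each time first deleting the pair of $O$ on the same item, if there is one. Then delete the remaining pairs of $O$. Insertions lose nothing, and deleting $(e,i)$ loses at most $f((e,i)\mid S_e)$. Thus
$$\mathrm{OPT}-f(S)\le\frac{2f(S)}{1-\eta}+\eta G.$$
This gives $f(S)\ge(1/3-\eta)\mathrm{OPT}$. The recorded gains of the truncation total at least $(1/3-3\eta)\mathrm{OPT}$, and Lemma 1 completes the proof. □

For fixed $\alpha<1/3$ and $n\ge k\ge k_0(\alpha)$, the worst-case complexity of Problem 1 is consequently $nk\min\{s,2^{\Theta(k)}\}$, up to a factor $\mathcal O(\log^2n)$. For $\alpha\le1/4$ and $s\le2^{ck}$ it is $\Theta(snk)$, with the upper bound due to Ene and Nguyen [2022].

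## 6 THRESHOLD GREEDY - SMALL RATIOS

We next match the two exponents of Theorem 8.

**Theorem 10.** *For every $q\in[k]$, Problem 2 has deterministic algorithms with $Q_1\le k^q\,\mathrm{poly}(n,k)$ and*

*(a) ratio $\Omega((q/k)^{1/2}/\log^2n)$ with $Q_2=0$;*

*(b) ratio $\Omega((q/k)^{1/3}/\log^2n)$ with $Q_2=\mathcal O(k^4B_{\max}^2\log n)$, where $B_{\max}=\max_iB_i$.*

Call an assignment *$\theta$-regular* if each of its subsets $A$ has $f(A)\ge\theta|A|$. By Lemma 1, an assignment built from gains of at least $\theta$ is $\theta$-regular. A pair is *$\theta$-dead* for $S$ if its item is in $U(S)$ or its gain with respect to $S$ is below $\theta$.

A *scan* of a type examines a list of its pairs, by default all of them. It adds each pair that is not $\theta$-dead, until a given cap is reached. If the scan ends below its cap, all listed pairs are $\theta$-dead from then on.

**Lemma 11.** *If $O$ is $2\theta$-regular and $S$ is $\theta$-regular, at most $2f(S)/\theta$ pairs of $O$ are $\theta$-dead for $S$.*

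*Proof.* At most $|S|\le f(S)/\theta$ of them have their item in $U(S)$. The remaining dead pairs form a set $A$ with $2\theta|A|\le f(S\cup A)\le f(S)+\theta|A|$. □

*Proof of Theorem 10.* **Choosing a scale:** Assume $\mathrm{OPT}>0$. Order an optimal solution, record its gains, and discard the pairs with gain below $\mathrm{OPT}/(2n)$. Group the rest by gain in $[2\theta,4\theta)$. Within each group, classify the types by their number of pairs in $[b,2b)$. Here $\theta$ and $b$ are powers of two.

The best of these $\mathcal O(\log^2n)$ classes contains a $2\theta$-regular assignment $O$ with exactly $b$ pairs of each type in a set $T$, where
$$m=|T|,\qquad B_i\ge b\ \ (i\in T),\qquad\theta bm=\Omega(\mathrm{OPT}/\log^2n).\tag{7}$$
Since $\theta\in\bigcup_i[d_i/(8n),nd_i]$, it has $\mathcal O(k\log n)$ possible values. The first phase tries all values of $\theta$, $b$ and $m$. We analyze the correct ones.

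**Small sets of types:** For every set of at most $q$ types, start from $\emptyset$ and scan these types in turn with threshold $\theta$ and cap $b$. Store the result $S$. For a set of $\min\{q,m\}$ types in $T$, each type either reaches its cap or has all $b$ of its pairs in $O$ dead. Lemma 11 and $|S|\le f(S)/\theta$ give
$$f(S)\ge\theta b\min\{q,m\}/3.\tag{8}$$

**Balanced runs:** Let $\Lambda=\theta bm/8$. Perform and store $2k$ runs, each starting from $S=\emptyset$. Every type has a *load*, initially zero, which carries over between runs. A type is *active* if it has fewer than $b$ pairs in $S$ and has a pair that is not $\theta$-dead. While $f(S)<\Lambda$ and some type is active, add such a pair for an active type of least load. Increase that load by the smaller of the gain and $\Lambda$.

We claim that in some run the recorded gains of types in $T$ total at least
$$\theta bm^2/(32k).\tag{9}$$
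This is clear if some run gives $b$ pairs to at least $m/4$ types of $T$. Otherwise, Lemma 11 shows that at least $m/2$ types of $T$ are active whenever $f(S)<\Lambda$. Each run then adds at least $\Lambda$ to the total load, so some type ends with load at least $2\Lambda$. When it was last chosen, every active type had load at least $\Lambda$. Thus $T$ has total load at least $m\Lambda/2$, and averaging over the runs proves (9).

**Part (a):** Restrict each stored assignment to the types with $B_i\ge b$, using its own parameter $b$. Return the restriction with the largest sum of recorded gains. By (8) and (9), its value is at least $\theta bm\sqrt{q/k}/10$. Now apply (7).

**First phase for part (b):** Let $r=\lceil(k/q)^{1/3}\rceil$. In addition to the above, build a tree of assignments with root $\emptyset$ and depth at most $q$.

At a node $Z$ of depth less than $q$, compute $kb$ *layers* for each type $i$ absent from $Z$. A layer is the possibly empty set added by a scan of $i$ that starts afresh from $Z$, with threshold $\theta$ and cap $rb$, omitting the pairs in earlier layers. Such disjoint backups are familiar from deletion-robust maximization [Mirzasoleiman et al., 2017]. If some layer has $rb$ pairs, call $i$ *long at $Z$*, and make the union of $Z$ and the first such layer a child of $Z$. The tree costs $k^q\,\mathrm{poly}(n,k)$ queries.

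**Second phase for part (b):** For each $\theta$ and $b\le B_{\max}$, call $i$ *allowed* if $B_i\ge b$. Attempt $r$ descents from the root to depth $q$. Each step follows an allowed long type that has not been used in any earlier step or descent. Then form the candidates described in the two cases below. Return the best of all candidates and the solution from part (a).

If $m<12qr$, then (8) is at least $\theta bm/(36r)$. If $m\ge qr^2$, then (9) is at least $\theta bm/(32r)$. In the analysis we may therefore assume $12qr\le m<qr^2$.

**Case 1:** All descents succeed. Their leaves $Z_1,\dots,Z_r$ are $\theta$-regular and have disjoint sets of $q$ types, with $rb$ pairs per type. Starting from $\emptyset$, scan these types over their pairs in the leaves, with threshold $\theta/2$ and cap $b$. The result $S$ is the candidate.

If at least half of the types reach their cap, then $f(S)\ge\theta qrb/4$. Otherwise some leaf has at least $qrb/2$ pairs that are $(\theta/2)$-dead, and Lemma 11 gives $f(S)\ge\theta qrb/8$. Either way, $f(S)\ge\theta bm/(8r)$.

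**Case 2:** A descent stops at a node $Z$ where no allowed unused type is long. Split $Z$ into $r$ feasible assignments. Also, starting from $\emptyset$, scan each allowed unused type over its layers at $Z$, with threshold $\theta/(4r)$ and cap $b$, obtaining $S$. These $r+1$ assignments are the candidates.

Suppose all have value below $\theta bm/(32r)$. Then $f(Z)<\theta bm/32$ and $|S|<bm/8$. The layers avoid $U(Z)$, so $Z\cup S$ is an assignment. Let $A$ contain the pairs of $O$ whose item lies outside $U(Z\cup S)$ and whose type is unused and below its cap in $S$. At most $qr$ types are used and $|Z|\le qrb$, so
$$|A|\ge bm-2qrb-2|S|>bm/2.$$

Fix a type $i$ occurring in $A$, and let $A_i$ be its pairs in $A$. Since $|S|<kb$, some layer $R$ of type $i$ avoids $U(S)$. The set $Z\cup S\cup R\cup A_i$ is an assignment.

Every pair in a layer of type $i$ with its item outside $U(S)$ has gain below $\theta/(4r)$ with respect to $S$. Every pair of $A_i$ that is in no layer has gain below $\theta$ with respect to $Z\cup R$, because $i$ is not long. Hence
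$$f(A_i\mid Z\cup S)\le f(R\mid Z\cup S)+f(A_i\mid Z\cup S\cup R)\le\theta b/4+\theta|A_i|.$$
Summing over the types gives
$$2\theta|A|\le f(A)\le f(Z)+f(S)+\theta bm/4+\theta|A|.$$
This implies $|A|<bm/2$, a contradiction.

In all cases the output has value at least $\theta bm/(36r)$, and (7) gives the ratio. Each pair $(\theta,b)$ uses $\mathcal O(k^2rb^2)$ queries in the second phase. Since $r\le k$, summing over these pairs gives the bound on $Q_2$. □

**Corollary 12.** *Let $n=k^C$ for a constant $C\ge6$, let $k$ be sufficiently large, and let $k^{-1/3}\log k\le\alpha\le1/4$. Consider Problem 2 with 0/1 budgets.*

*(a) Subject to $Q_2\le k^5$, the least possible $\log Q_1$ is $\Omega(\alpha^3k)$ and $\mathcal O(\alpha^3k\log^7k)$, for both deterministic and randomized algorithms.*

*(b) For deterministic algorithms with $Q_2=0$, it is $\Omega(\alpha^2k)$ and $\mathcal O(\alpha^2k\log^5k)$.*

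*Proof.* The lower bounds follow from Theorem 8, since $\alpha^4nk/\log(2/\alpha)=\omega(k^5)$ and $\alpha^3k\ge\log^3k$. For the upper bounds, apply Theorem 10 with $q$ equal to a sufficiently large constant times $\alpha^3k\log^6n$ or $\alpha^2k\log^4n$, respectively, rounded up. If this exceeds $k$, use Theorem 9 with $\varepsilon=1/12$ instead, which has $\log Q_1=\mathcal O(k)$. □

## 7 CONCLUSION

Under a total size constraint, the near-linear cost of threshold greedy is paid once for all budgets. Under individual size constraints with many types and $n\ge k$, we showed that in the worst case it must be paid again for each budget vector, up to $2^{\Theta(k)}$ vectors. We also identified, in the range of Corollary 12, the ratios that smaller amounts of preprocessing can achieve.

Several questions remain. For randomized algorithms with $Q_2=0$, our bounds leave the preprocessing exponent between $\alpha^3k$ and $\alpha^2k$, up to logarithmic factors. The constants in Theorem 3 are far from optimized, so the theorem says nothing about small $k$. Finally, our results concern the number of evaluations, and they do not determine the best polynomial-time ratio for a single vector of individual budgets.
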